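# HALL'S CONDITION AND THE PROKHOROV DISTANCE OF EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $P$ be any Borel probability measure on a separable metric space, other than a point mass. We determine the expected Prokhorov distance between $P$ and its $n$th empirical measure to within a factor $O(\log^{1/2} n)$. The answer is a deterministic quantity involving only the masses of disjoint sets and of their neighborhoods, and for this quantity the factor is best possible. For Ahlfors regular measures which have an isoperimetric dimension different from two, such as those on the Sierpiński gasket, the Sierpiński carpet and the Menger sponge, we obtain the exact order of convergence.

## 1. INTRODUCTION

Dudley [Du2] asked how fast empirical measures converge in the Prokhorov metric. For the uniform measure on a square the answer was found by Yukich [Yu], who also pointed to the problem of extending it to general measures. This article treats that problem.

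The Prokhorov distance is small when Hall's marriage condition nearly holds for all sets at once, including sets chosen after the sample has been seen. We show that it is enough to check the condition on disjoint sets chosen in advance. The price is a constant factor in the unmatched mass and the square root of a logarithm in the matching distance. No assumption on the measure is needed.

When a single range of set sizes dominates, the logarithm disappears. This gives exact rates for regular measures of noncritical isoperimetric dimension. In the critical dimension two the method does not identify the power of the logarithm, and we show by example that the full loss can occur.

**Notation.** Throughout, $(S,d)$ is a separable metric space, $P$ is a Borel probability measure on $S$, and $P_n$ is the empirical measure of $n\ge2$ independent points with law $P$. Subsets of $S$ are Borel, $B(x,r)$ is the open ball, and $A^r:=\{y:d(y,A)<r\}$ for $r>0$.

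**Definition 1.1.** The *unmatched mass* at distance $r$ and the *Prokhorov distance* are
$$\Delta_n(r):=\sup_A\,\big(P(A)-P_n(A^r)\big),\qquad \rho(P_n,P):=\inf\{r>0:\Delta_n(r)\le r\}.$$

Replacing $A$ by $S\setminus A^r$ shows that $P$ and $P_n$ may be interchanged in the supremum. After the interchange only subsets of the sample matter, so $\Delta_n(r)$ is measurable.

**Definition 1.2.** A *test* is a pair $(A,r)$ with $A\subset S$ and $r>0$. Its *mean violation* is
$$H_n(A,r):=E\big(P(A)-P_n(A^r)\big)_+ .$$
Its *scale* is the least integer $j\ge0$ with $nP(A^r)\le2^j$. Thus $j\le J:=\lceil\log_2n\rceil$.

The mean violation is a binomial expectation and depends only on $n$, $P(A)$ and $P(A^r)$.

**Definition 1.3.** With the supremum taken over finite families of disjoint sets, put
$$\delta_n(r):=\sup\sum_iH_n(A_i,r),\qquad \rho_n^*:=\inf\{r\ge n^{-1/2}:\delta_n(r)\le r\}.$$

The letters $c$ and $C$ stand for positive constants which need not be the same at each occurrence. They are absolute in §§2–3 and may depend on $P$ in §4. We write $x\asymp y$ for $cy\le x\le Cy$.

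## 2. FIXED PARTITIONS AND THE PROKHOROV METRIC $\rho$

For the uniform measure on $[0,1]^d$, Massart [Ma] found the order of $\rho(P_n,P)$ up to a power of $\log n$. The exact order is $n^{-1/2}\log^{3/4}n$ for $d=2$, as Yukich [Yu] deduced from the work of Leighton and Shor [LS], and $(\log n/n)^{1/d}$ for $d\ge3$, by Shor and Yukich [SY]. Finer asymptotics for the planar minimax matching problem are studied in [COP] and [COPW].

Much less is known for general $P$. Dudley [Du2] gave an upper bound of about $n^{-1/(s+2)}$ for measures of covering dimension $s$, and showed that Cantor-type measures nearly attain it; see also Zuker [Zu]. Covering numbers govern the polynomial rate of the average matching cost in high dimension [Du2], [WB]. They cannot do so for $\rho$, which also depends on how well the support is connected.

There is a simple lower bound. Given disjoint sets $A_i$, let $A$ be the union of those with $P(A_i)>P_n(A_i^r)$. Using $A$ in Definition 1.1 and taking expectations gives
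$$\delta_n(r)\le E\Delta_n(r).\tag{2.1}$$
The main result is a converse. It allows a different radius at each scale.

**Theorem 2.1.** *Let $n^{-10}\le\delta\le1$ and $\varepsilon_0,\dots,\varepsilon_J>0$. Call a test $(A,r)$ of scale $j$ admissible if $r\ge\varepsilon_j$. Suppose that*
$$\sum_iH_n(A_i,r_i)\le\delta$$
*for every finite family of admissible tests with disjoint sets $A_i$. Then*
$$E\Delta_n(C\varepsilon)\le C\delta,\qquad\text{where}\quad\varepsilon:=\min\Big\{\sum_j\varepsilon_j,\ \ \log^{1/2}(2/\delta)\,\max_j\varepsilon_j\Big\}.$$

If every $\varepsilon_j$ equals $r$, the hypothesis is simply $\delta_n(r)\le\delta$. The proof is in §3. We first draw two consequences.

**Theorem 2.2.** *For every $P$ and every $n\geq 2$,*
$$\rho_n^*-n^{-1/2}\ \le\ E\rho(P_n,P)\ \le\ C\rho_n^*\log^{1/2}(2/\rho_n^*).$$
*If $P$ is not a point mass, the left side may be replaced by $c(P)\rho_n^*$, where $c(P)>0$.*

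Since $\rho_n^*\ge n^{-1/2}$, the logarithmic factor is $O(\log^{1/2}n)$. In particular $\rho_n^*$ gives the correct power of $n$ for every nondegenerate $P$. Theorem 4.5 shows that the factor cannot be reduced.

*Proof.* As $\Delta_n$ is nonincreasing, for every $r>0$
$$\min\{r,\Delta_n(r)\}\le\rho(P_n,P)\le\max\{r,\Delta_n(r)\}.\tag{2.2}$$
Moving one sample point changes $\Delta_n(r)$ by at most $1/n$. The bounded differences inequality [Mc] therefore gives, for either sign and all $t>0$,
$$\Pr\{\pm(\Delta_n(r)-E\Delta_n(r))>tn^{-1/2}\}\le e^{-2t^2}.\tag{2.3}$$

If $n^{-1/2}\le r<\rho_n^*$, then $E\Delta_n(r)>r$ by (2.1), and (2.2) and (2.3) give $E\rho(P_n,P)\ge r-n^{-1/2}$. This proves the lower bound. The upper bound is trivial if $\rho_n^*=1$. Otherwise apply Theorem 2.1 with $\delta=\varepsilon_j=r\in(\rho_n^*,1]$, use (2.2), and let $r\downarrow\rho_n^*$.

If $P$ is not a point mass, some bounded Lipschitz function $f$ has positive variance. Then $E|\int f\,d(P_n-P)|\ge c(P)n^{-1/2}$, while $|\int f\,d(P_n-P)|\le C(f)\rho(P_n,P)$ by [Du1]. Hence $n^{-1/2}\le C(P)E\rho(P_n,P)$, and the last assertion follows. Q.E.D.

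**Minimax matching.** Theorem 2.1 also produces perfect matchings from a hypothesis about one set at a time.

**Corollary 2.3.** *Suppose that $\Pr\{P_n(A^r)<P(A)\}\le n^{-3}$ for each set $A$. Then, with probability at least $1-Cn^{-2}$, two independent samples of size $n$ from $P$ have a perfect matching with all edges shorter than $Cr\log^{1/2}n$.*

*Proof.* Here $H_n(A,r)\le n^{-3}P(A)$, so $E\Delta_n(R)\le Cn^{-3}$ with $R=Cr\log^{1/2}n$. Let primes refer to the second sample. For all $A$,
$$P_n'(A)\le P_n(A^{2R})+\Delta_n(R)+\Delta_n'(R).$$
With probability at least $1-Cn^{-2}$ the last two terms add up to less than $1/n$. They can then be dropped, and Hall's theorem applies. Q.E.D.

## 3. UNMATCHED MASS AND THE TRACE NORM

This section proves Theorem 2.1. The set which violates Hall's condition most depends on the sample. We smooth its indicator and correlate the result with the sampling noise. This gives a nonrandom map $G$ into Euclidean space whose trace norm bounds the violation. From $G$ we then extract disjoint nonrandom sets with small boundaries, to which the hypothesis applies.

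The comparison of noise with boundary, one set at a time, is the heuristic of Imry and Ma [IM] for random fields. The extraction of disjoint sets from a spectral embedding follows an idea from the higher-order Cheeger inequalities [LOT].

Put $\gamma:=144/145$.

**Lemma 3.1.** *For a test with $P(A)>0$, let $a:=nP(A)$, $m:=nP(A^r)$ and $b:=m-a$. Then*
$$H_n(A,r)\le CP(A)\,m^{-1/2}e^{-b^2/4m}.\tag{3.1}$$
*If $a\ge1/2$ and $m\le\gamma n$, then*
$$nH_n(A,r)\ge c\,m^{1/2}e^{-Cb^2/m}.\tag{3.2}$$

*Proof.* We have $nH_n(A,r)=E(a-N)_+$, where $N$ is binomial with mean $m$. Integrating $\Pr\{N\le m-y\}\le e^{-y^2/2m}$ bounds this by $\min\{a,Cm^{1/2}\}e^{-b^2/2m}$. This gives (3.1) if $a\ge m/2$. If $a<m/2$, use also $e^{-b^2/4m}\le e^{-m/16}\le Cm^{-1/2}$.

If $m\le100$ or $b\ge m/2$, then (3.2) follows from $\Pr\{N=0\}\ge e^{-Cm}$. Otherwise Stirling's formula gives $\Pr\{N=k\}\ge cm^{-1/2}e^{-C(m-k)^2/m}$ for $1\le k\le m$. Sum over $a-2m^{1/2}\le k\le a-m^{1/2}$. Q.E.D.

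**Reduction to a finite space.** Put $\mu:=nP$ and $r_0:=\max_j\varepsilon_j$. Every test of radius $r_0$ is admissible. For $B\subset S$ define
$$w(B):=n\sup\sum_iH_n(A_i,r_i),$$
the supremum being over finite families of admissible tests with disjoint $A_i\subset B$. The set function $w$ is increasing and superadditive on disjoint sets, and $w(S)\le n\delta$.

Call $x$ *light* if $\mu(B(x,2r_0))\le1$. A set $A$ of light points with diameter at most $r_0$ has $\mu(A^{r_0})\le1$, so $nH_n(A,r_0)\ge\mu(A)(1-1/n)^n\ge\mu(A)/4$. By separability,
$$\mu(B)\le4w(B)\quad\text{for every set $B$ of light points.}\tag{3.3}$$
If all points are light, then $\delta\ge1/4$ and there is nothing to prove.

Otherwise let $K\geq 3$ be an absolute integer, fixed below. Let $V$ be a maximal set of points which are not light and have mutual distances at least $2Kr_0$. It is finite. Partition $S$ into the Voronoi cells $S_v$, $v\in V$, and put
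$$m_v:=\mu(S_v),\qquad\eta_v:=nP_n(S_v).$$
Since $S_v\supset B(v,Kr_0)$, we have $m_v>1$. For $U\subset V$ write $S_U:=\bigcup_{v\in U}S_v$, $m(U):=\mu(S_U)$, $\eta(U):=nP_n(S_U)$ and $w(U):=w(S_U)$. The set $S_*:=\{x:d(x,V)\ge2Kr_0\}$ consists of light points.

One of the tests $(B(v,ir_0),r_0)$, $2\le i\le K-1$, has $b\le m_v/(K-2)$. Since $b^2/m\le b$, (3.2) shows that $K$ can be fixed so that
$$w(S_v)\ge ce^{-m_v/16}\quad\text{whenever }m_v\le\gamma n.\tag{3.4}$$
At most one $v$ has $m_v>\gamma n$, and $\delta\ge n^{-10}$. Therefore
$$\sum_vm_ve^{-m_v/8}\le Cn\delta.\tag{3.5}$$

Write $v\sim v'$ if $d(v,v')\le6Kr_0$. Let $\partial U$ be the set of $v\in U$ with $v\sim v'$ for some $v'\notin U$. The hypothesis of the theorem yields the following isoperimetric inequality.

**Lemma 3.2.** *Let $U\subset V$ be nonempty with $M:=m(U)\le\gamma n$, and let $\lambda\ge1$. Then*
$$M^{1/2}\le C\,\theta(M,\lambda)\,\frac{m(\partial U)}{\lambda}+Ce^{\lambda^2}w(U),$$
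*where*
$$\theta(M,\lambda):=\sum_{|j-\log_2M|\le1}\frac{\varepsilon_j}{r_0}+\frac{\lambda}{M^{1/2}}\,1\{M\ge\lambda^2\}\ \le\ 4.$$

*Proof.* Let $A_0:=S_{U\setminus\partial U}\setminus S_*$. A point within $r_0$ of $S_v\setminus S_*$ is within $3Kr_0$ of $v$, so it lies in a cell $S_{v'}$ with $v'\sim v$. Hence $A_0^{r_0}\subset S_U$. By (3.3),
$$b_0:=M-\mu(A_0)\le m(\partial U)+4w(U).$$

Suppose first that $b_0\le M/2$. Let $r$ be the largest $\varepsilon_j$ with $|j-\log_2M|\le1$, and put $A_{i+1}:=A_i^r$. For $i\le\lfloor r_0/r\rfloor$ the sets $A_i$ lie in $S_U$ and have $\mu$-mass between $M/2$ and $M$. So the tests $(A_i,r)$ with $i<\lfloor r_0/r\rfloor$ are admissible, and one of them has $b\le2b_0r/r_0$. By (3.2),
$$w(U)\ge cM^{1/2}\exp\big(-C(b_0r/r_0)^2/M\big).$$
Thus either $M^{1/2}\le Ce^{\lambda^2}w(U)$ or $M^{1/2}\le Cb_0r/(r_0\lambda)$, and both alternatives suffice.

Now suppose that $b_0>M/2$. If $M\ge\lambda^2$, use $M^{1/2}\le2b_0M^{-1/2}$. If $M<\lambda^2$, then (3.4) gives $w(U)\ge ce^{-M/16}\ge cM^{1/2}e^{-\lambda^2}$. Q.E.D.

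Fix $R\ge6Kr_0$ and put $\kappa:=6Kr_0/R\le 1$. With neighborhoods now taken in $V$, let
$$\Delta':=\max_{U\subset V}\big(m(U)-\eta(U^{3R})\big).$$
Given $A\subset S$, let $U$ consist of the $v$ whose cell meets $A\setminus S_*$. Then $\mu(A)\le m(U)+\mu(S_*)$ and $S_{U^{3R}}\setminus S_*\subset A^{4R}$. Hence
$$nE\Delta_n(4R)\le E\Delta'+2\mu(S_*)\le E\Delta'+8n\delta.\tag{3.6}$$

**Linearization.** Let $U$ be a random set attaining $\Delta'$. Define
$$f(v):=\min\{1,(2-d(v,U)/R)_+\},\qquad Y:=U^{3R}\setminus U,$$
$$q_v:=\Pr\{v\in Y\},\qquad\Lambda:=\sum_vm_vq_v.$$
Since $R\ge 6Kr_0$,
$$|f(v)-f(v')|\le\kappa1_Y(v)\quad\text{for }v\sim v'.\tag{3.7}$$
Moreover
$$\sum_v(m_v-\eta_v)f(v)=\Delta'+\sum_{v\in Y}\big(m_vf(v)+\eta_v(1-f(v))\big)\ge\Delta'+\sum_{v\in Y}\min\{m_v,\eta_v\}.$$
We have $\Pr\{\eta_v<m_v/2\}\le e^{-m_v/8}$ and $\sum_v(m_v-\eta_v)=0$. With $\bar f:=n^{-1}\sum_vm_vf(v)$, it follows from (3.5) that
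$$E\Delta'+\tfrac12\Lambda\le E\sum_v(m_v-\eta_v)(f(v)-\bar f)+Cn\delta.\tag{3.8}$$

Replace the noise $m_v-\eta_v$ by
$$\xi_v:=E\min\{\eta_v,2m_v\}-\min\{\eta_v,2m_v\}.$$
Since $E(\eta_v-2m_v)_+\le Ce^{-m_v/3}$, this changes the right side of (3.8) by at most $Cn\delta$. Chernoff's bounds give $Ee^{t\xi_v}\le e^{Ct^2m_v}$ for all real $t$.

Multinomial counts are negatively associated [JP]. In particular $E\prod_v\phi_v(\eta_v)\le\prod_vE\phi_v(\eta_v)$ if the $\phi_v\ge0$ are all increasing or all decreasing. Put $g_v:=c_0\xi_vm_v^{-1/2}$. Separating positive and negative coordinates of $u$ by the Cauchy–Schwarz inequality, we find that for a small absolute $c_0$
$$Ee^{\langle u,g\rangle}\le e^{|u|^2/2},\qquad u\in\mathbf R^V.\tag{3.9}$$

Let $\omega(q):=q\log^{1/2}(e/q)$, which is increasing on $[0,1]$. For any random variable $\phi$ with $|\phi|\le1$,
$$|E[g\phi]|\le\|\phi\|_2,\qquad|E[g\phi]|\le C\omega(E|\phi|).\tag{3.10}$$
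The first bound holds because $E\langle u,g\rangle^2\le|u|^2$. The second is the familiar level-one inequality (cf. [Ta]). It follows by truncating $\langle u,g\rangle$ at $2\log^{1/2}(e/E|\phi|)$ for unit $u$.

Define the nonrandom map
$$G(v):=E[g\,(f(v)-\bar f)]\in\mathbf R^V.$$
It satisfies $\sum_vm_vG(v)=0$, $|G(v)|\le1$ and $|G(v)-G(v')|\le1$. Let $W$ be the sum of the singular values of the square matrix with rows $m_v^{1/2}G(v)$. The trace of this matrix is $c_0E\sum_v\xi_v(f(v)-\bar f)$, so
$$E\Delta'+\tfrac12\Lambda\le CW+Cn\delta.\tag{3.11}$$
We shall prove the two estimates
$$W\le C\kappa\Lambda\sum_j\varepsilon_j/r_0+Cn\delta,\tag{3.12}$$
$$W\le C\kappa\Lambda\log^{1/2}(2/\delta)+Cn\delta.\tag{3.13}$$
Together they say that $W\le C(\varepsilon/R)\Lambda+Cn\delta$. Take $R$ to be a large absolute multiple of $\varepsilon$, which is allowed because $\varepsilon\ge r_0/2$. The term in $\Lambda$ is then absorbed by the left side of (3.11), and Theorem 2.1 follows from (3.6).

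**The trace norm and masses of balls.** From now on $h$ and $t$ run over integer powers of $2$. Let $y_t$ be the projection of $y\in\mathbf R^V$ on the span of the right singular vectors with singular values in $(t/2,t]$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported in $[1/2,4]$. Put
$$T_h(y):=\sum_t\zeta(|y_t|/h)\,y_t.$$
This map acts separately on orthogonal subspaces, so $\|DT_h\|\le C$ and $\|D^2T_h\|\le C/h$. Define
$$d_h(v,v'):=|T_hG(v)-T_hG(v')|,\qquad M_h(v,a):=m\{v':d_h(v,v')\le a\},$$
and $V_h:=\{v:M_h(v,h/2)\le\gamma n\}$.

**Lemma 3.3.** *We have*
$$W\le C\sum_{h\le1}h\sum_{v\in V_h}m_vM_h(v,h/2)^{-1/2}.$$

*Proof.* Let $W_t$ be the sum of the singular values in $(t/2,t]$, and consider the $t$ with $W_t>0$. Then $t<2W_t$ and $\sum_vm_v|G(v)_t|^2/t\ge W_t/2$. Call $(v,t)$ *relevant* if $|G(v)_t|\ge t/(3n^{1/2})$. The other $v$ contribute at most $t/9\le W_t/4$ to this sum. Hence
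$$W\le4\sum_{(v,t)\text{ relevant}}m_v|G(v)_t|^2/t.$$

Let $(v,t)$ be relevant with $h\le|G(v)_t|<2h$, and let $u:=G(v)_t/|G(v)_t|$. If $d_h(v,v')\le h/2$, then $\langle G(v'),u\rangle\ge h/2$. Under the probability $m/n$ the function $\langle G(\cdot),u\rangle$ has mean zero and variance at most $t^2/n$. By the one-sided Chebyshev inequality and $h>t/(6n^{1/2})$,
$$M_h(v,h/2)\le\frac{n}{1+nh^2/4t^2}\le\min\{4t^2/h^2,\ \gamma n\}.$$
So $v\in V_h$ and $|G(v)_t|^2/t\le4h^2/t\le8hM_h(v,h/2)^{-1/2}$. For fixed $v$ and $h$, the sum of $4h^2/t$ over the $t$ concerned is at most twice its largest term. Q.E.D.

*Proof of (3.12).* Let
$$B_G(v,h):=\{v':|G(v')-G(v)|\le h\},\qquad M(v,h):=m(B_G(v,h)).$$
Put $\alpha(v,h):=hM(v,h)^{-1/2}$ if $M(v,h)\le\gamma n$, and $\alpha(v,h):=0$ otherwise. Then $\alpha(v,h)\le h$, and $\alpha(v,h)=0$ for $h\ge1$. Since $T_h$ is $C$-Lipschitz, Lemma 3.3 gives $W\le C\sum_{v,h}m_v\alpha(v,h)$.

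Write $[h,h']:=\max\{h/h',h'/h\}$. Call $(v,h)$ a *peak* if $\alpha(v,h)>0$ and
$$\alpha(v,h')\le[h,h']^{1/2}\alpha(v,h)\quad\text{for all }h'.\tag{3.14}$$
Given $(v,h)$ with $\alpha(v,h)>0$, let $h^*$ maximize $\alpha(v,h')[h,h']^{-1/2}$. Then $(v,h^*)$ is a peak and $\alpha(v,h)\le[h,h^*]^{-1/2}\alpha(v,h^*)$. So the peaks carry a fixed fraction of the sum.

For each $h$, go through the $v$ for which $(v,h)$ is a peak in order of increasing $M(v,h)$. Keep $v$ unless it lies in $B_G(z,h)$ for some $z$ already kept. Let $Z_h$ be the set kept. Each $v$ considered lies in some $B_G(z,h)$ with $z\in Z_h$ and $M(z,h)\le M(v,h)$. Therefore
$$W\le C\sum_h\sum_{z\in Z_h}hM(z,h)^{1/2}.\tag{3.15}$$
For fixed $h$ the balls $B_G(z,h/2)$, $z\in Z_h$, are disjoint. By (3.14), $M(z,h/4)\ge M(z,h)/64$.

Consider the pseudometric $d_f(v,v'):=E|f(v)-f(v')|$. Put $\lambda_h^2:=1+\frac12\log(1/h)$ and $\tau_h:=ch/\lambda_h$. If $c$ is small, (3.10) shows that $d_f(v,v')\le\tau_h$ implies $|G(v)-G(v')|\le h/4$. Hence, for $z\in Z_h$, the sets
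$$U_\tau:=\{v:d_f(v,B_G(z,h/4))\le\tau\},\qquad0\le\tau\le\tau_h,$$
lie between $B_G(z,h/4)$ and $B_G(z,h/2)$. By (3.7), a given $v$ belongs to $\partial U_\tau$ for a set of $\tau$ of length at most $\kappa q_v$. Apply Lemma 3.2 with $\lambda=\lambda_h$ and average over $\tau$. This gives
$$hM(z,h)^{1/2}\le C\kappa\,\theta_{z,h}\sum_{v\in B_G(z,h/2)}m_vq_v+Ch^{1/2}w(B_G(z,h/2)),\tag{3.16}$$
where
$$\theta_{z,h}:=\sum_{|j-\log_2M(z,h)|\le7}\frac{\varepsilon_j}{r_0}+\frac{\lambda_h}{M(z,h)^{1/2}}\,1\{M(z,h)\ge\lambda_h^2\}.$$
By superadditivity, the last terms in (3.16) add up to at most $Cn\delta$.

It remains to sum $\theta_{z,h}$ over the balls $B_G(z,h/2)$ containing a fixed $v$. There is at most one for each $h$. If $(z,h)$ and $(z',h')$ give two of them, with $h<h'$, then $B_G(z,h'/4)\subset B_G(z',h')$. This ball has mass at most $\gamma n$, so (3.14) yields
$$M(z',h')\ge M(z,h'/4)\ge\frac{h'}{16h}M(z,h).$$
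Consequently each $\varepsilon_j$ is counted a bounded number of times. The nonzero second terms of $\theta_{z,h}$ are at most $1$ and decay geometrically as $h$ increases, since $\lambda_h$ decreases. The sum is thus at most $C\sum_j\varepsilon_j/r_0$, and (3.12) follows from (3.15) and (3.16). Q.E.D.

*Proof of (3.13).* The preceding argument pays for each $h$ separately. Here we use the fact that the maps $T_h$ vary in nearly orthogonal directions.

We first choose disjoint balls. Fix $h$ and an integer $i\ge1$, and put $a:=4^{-i}h/2$. Give the points $v\in V_h$ independent exponential clocks of rates $m_v$. Keep $v$ if its clock rings first among the points of $V_h$ within $d_h$-distance $4a$ of it. This has probability at least $m_v/M_h(v,4a)$. So there is a set $Z_{h,i}\subset V_h$, with mutual $d_h$-distances greater than $4a$, such that
$$\sum_{z\in Z_{h,i}}M_h(z,a)^{1/2}\ge\sum_{v\in V_h}m_v\frac{M_h(v,a)^{1/2}}{M_h(v,4a)}.$$

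Any numbers $x_0\ge x_1\ge\dots\ge1$ satisfy
$$x_0^{-1/2}\le64\,\Sigma,\qquad\text{where }\Sigma:=\sum_{i\ge1}8^{-i}x_i^{1/2}/x_{i-1}.$$
To see this, raise $x_i^{1/2}\le8^i\Sigma x_{i-1}$ to the power $2^{-i}$ and multiply over $i$. Apply this inequality to $x_i=M_h(v,4^{-i}h/2)$ in Lemma 3.3. Since $\sum_{i\ge1}2^{-i}=1$, there is a single $i$ for which
$$W\le C\sum_{h\le1}a\sum_{z\in Z_{h,i}}M_h(z,a)^{1/2},\qquad a=4^{-i}h/2.\tag{3.17}$$

Fix this $i$ and index the terms by $a$. Each inner sum is at most $n$, because the balls are disjoint and have mass at least $1$. So the terms with $a\le\delta$ contribute at most $Cn\delta$. Divide the other values of $a$ into the groups
$$I_L:=\{a:2^{-2L}<a\le2^{-L}\},\qquad L=1,2,4,\dots,\quad L\le\log_2(1/\delta).$$
Fix a group, and note that $|I_L|\le L$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $a\in I_L$ and $z\in Z_{h,i}$ put
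$$\Psi_{a,z}(y):=a\,\chi\big(|T_h(y)-T_hG(z)|/a\big),\qquad\Psi_a:=\sum_z\Psi_{a,z}.$$
For fixed $a$ the summands have disjoint supports, and
$$|\nabla\Psi_{a,z}|\le C,\qquad\|D^2\Psi_{a,z}\|\le C/a.$$
The component $(\nabla\Psi_a(y))_t$ vanishes unless $h/2\le|y_t|\le4h$. For given $y$ and $t$ this allows at most four values of $a$. Hence, for every choice of signs,
$$\Big|\sum_{a\in I_L}\pm\nabla\Psi_a(y)\Big|^2\le CL.\tag{3.18}$$

We next remove the rare event on which the noise is large in these directions. Put
$$\Gamma_v:=\sum_{a\in I_L}|\langle g,\nabla\Psi_a(G(v))\rangle|,\qquad\sigma:=c_12^{-4L},$$
with $c_1$ small. By (3.9), (3.18) and a union bound over the signs, there is an absolute $C_1\geq 1$ such that $\Pr\{\Gamma_v>C_1L\}\le\sigma^4$. Define
$$\Theta_v:=\min\Big\{1,\Big(\frac{\Gamma_v}{C_1L}-1\Big)_+\Big\},\qquad\tilde G(v):=G(v)-E[gf(v)\Theta_v].$$
Then $\Gamma_v(1-\Theta_v)\le2C_1L$, and $|\tilde G(v)-G(v)|\le\sigma$ by (3.10). We choose $c_1$ so small that
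$$|\Psi_{a,z}(\tilde G(v))-\Psi_{a,z}(G(v))|\le a/4.\tag{3.19}$$

Let $v\sim v'$ and $\beta_v:=\kappa\,\omega(q_v)$. We have
$$\tilde G(v')-\tilde G(v)=E[g(f(v')-f(v))(1-\Theta_v)]-E[gf(v')(\Theta_{v'}-\Theta_v)].\tag{3.20}$$
By (3.7) and (3.10), the first term on the right has norm at most $C\beta_v$, and so does $G(v')-G(v)$. The bound on $D^2\Psi_a$ and (3.9) then give
$$\|\Gamma_{v'}-\Gamma_v\|_4\le C\beta_v\sum_{a\in I_L}a^{-1}\le C2^{2L}\beta_v.$$
The difference $\Theta_{v'}-\Theta_v$ vanishes outside an event of probability $2\sigma^4$. By Hölder's inequality and (3.10), the second term in (3.20) has norm at most $C\sigma2^{2L}\beta_v\le C2^{-2L}\beta_v$.

For given $v$ and $a$, at most one $z$ has $\Psi_{a,z}(G(v))>0$. For that $z$ put
$$o_a(v):=\max_{v'\sim v}|\Psi_{a,z}(\tilde G(v'))-\Psi_{a,z}(\tilde G(v))|,$$
and put $o_a(v):=0$ if there is none. Always $o_a(v)\le a$. On the segment from $\tilde G(v)$ to $\tilde G(v')$, the gradient of $\Psi_{a,z}$ differs from $\nabla\Psi_a(G(v))$ by at most $C(\beta_v+\sigma)/a$. So (3.7) and (3.20) give
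$$o_a(v)\le\kappa E\big[|\langle g,\nabla\Psi_a(G(v))\rangle|\,(1-\Theta_v)1_Y(v)\big]+C\beta_v\big(2^{-2L}+\beta_v/a\big).$$
Using this for $a>\beta_v$, and $o_a(v)\le a$ otherwise, we obtain
$$\sum_{a\in I_L}o_a(v)\le C\kappa Lq_v+C\beta_v.\tag{3.21}$$

Finally consider the sets $\{v:\Psi_{a,z}(\tilde G(v))>\tau\}$ for $a/4<\tau<3a/4$. By (3.19) each contains the $d_h$-ball of radius $a$ about $z$ and lies in $\{v:\Psi_{a,z}(G(v))>0\}$. The latter sets are disjoint for different $z$. They have mass at most $\gamma n$, since $z\in V_h$ and $2a\le h/2$. Apply Lemma 3.2 with $\lambda^2=1+L/4$, average over $\tau$, and sum over $z$. This gives
$$a\sum_zM_h(z,a)^{1/2}\le CL^{-1/2}\sum_vm_vo_a(v)+Ca2^{L/2}n\delta.$$
By (3.21), the group $I_L$ contributes to (3.17) at most
$$C\kappa L^{1/2}\Lambda+CL^{-1/2}\sum_vm_v\beta_v+C2^{-L/2}n\delta.$$
Sum over $L$. Considering $q\ge\delta^2$ and $q<\delta^2$ separately shows that $\omega(q)\le Cq\log^{1/2}(2/\delta)+C\delta$. This gives (3.13) and completes the proof of Theorem 2.1. Q.E.D.

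## 4. ISOPERIMETRIC DIMENSION AND EXACT RATES

For homogeneous measures $\rho_n^*$ depends on two exponents. One describes the masses of balls and the other the masses of boundaries.

**Definition 4.1.** Let $S$ be bounded with positive diameter, and let $1\le D\le s$. Say that $P$ is *regular of dimension $s$ and isoperimetric dimension $D$* if the following hold for all $0<r\le\ell\le\operatorname{diam}S$.

- (i) $P(B(x,r))\asymp r^s$ for all $x\in S$.
- (ii) $P(A^r\setminus A)\ge c\,r^{s/D}P(A)^{1-1/D}$ whenever $0<P(A)\le1/2$.
- (iii) There are at least $c\ell^{-s}$ disjoint sets $A$ with $P(A)\asymp\ell^s$ and $P(A^r\setminus A)\le C\ell^s(r/\ell)^{s/D}$.

Condition (iii) says that (ii) is sharp. The uniform measure on $[0,1]^d$ has $s=D=d$.

**Theorem 4.2.** *Let $P$ be regular of dimension $s$ and isoperimetric dimension $D$. Then*
$$\rho_n^*\asymp\begin{cases}n^{-1/(s+2-D)},&D<2,\\[2pt](\log n/n)^{1/s},&D\ge2.\end{cases}$$
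*If $D\ne2$, then $E\rho(P_n,P)\asymp\rho_n^*$. If in addition $s>\min\{D,2\}$, then almost surely $\rho(P_n,P)\asymp\rho_n^*$ for all large $n$.*

The case $s=D\ge3$ contains the Prokhorov rate of [SY]. Formally, $D=0$ gives Dudley's rate $n^{-1/(s+2)}$ for Cantor sets.

*Proof.* We may take $n$ large. Put $\delta:=n^{-1/(s+2-D)}$ if $D<2$, and $\delta:=n^{-1/2}$ otherwise. In both cases $\delta\ge n^{-1/2}$. If $D<2$, then $n\delta^s=\delta^{D-2}$.

We begin with the lower bounds. For $D<2$ use the sets of (iii) with $r=\delta$ and $n\ell^s=c_1\delta^{-2}$, where $c_1$ is so small that $P(A^r)\le\gamma$. In the notation of Lemma 3.1,
$$b^2/m\le C(nr^s)^{2/D}(n\ell^s)^{1-2/D}\le C.$$
By (3.2), $\delta_n(\delta)\ge c(n\ell^s)^{-1/2}\ge c\delta$, and so $\rho_n^*\ge c\delta$.

For $D\ge2$ partition $S$ into sets of diameter at most $r:=(c_1\log n/n)^{1/s}$. The chance that a neighborhood contains no sample point gives $\delta_n(r)\ge(1-Cr^s)^n$. This exceeds $r$ if $c_1$ is small, so $\rho_n^*\ge r$.

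For the upper bounds, let $K$ be a large constant. When $2^j<\delta^{-2}$ put $y_j:=\log(2^{-j/2}/\delta)$ and define $\varepsilon_j$ by
$$n\varepsilon_j^s=K\min\{2^j,\ 2^{j(1-D/2)}y_j^{D/2}\}.\tag{4.1}$$
For the remaining $j$ put $\varepsilon_j:=1/n$. We claim that every admissible test satisfies
$$H_n(A,r)\le C\delta P(A).\tag{4.2}$$
This is clear if $P(A)=0$ or $r>\operatorname{diam}S$. It follows from $H_n(A,r)\le n^{-1/2}$ if $P(A)>1/2$, and from (3.1) if the scale $j$ has $2^j\ge\delta^{-2}$.

In the remaining case (i) gives $m\ge cnr^s$. If $a\ge m/2$, then (ii) gives
$$b\ge c(nr^s)^{1/D}m^{1-1/D}.$$
If $a<m/2$, the same follows from $b>m/2$ and $m\ge cnr^s$. For large $K$ the minimum in (4.1) cannot equal $2^j$, since then $m\ge cK2^j>2^j$. In particular $j\ge1$ and $m\asymp2^j$. We conclude that
$$b^2/4m\ge c(n\varepsilon_j^s)^{2/D}2^{j(1-2/D)}\ge y_j,$$
and (3.1) gives (4.2).

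Thus Theorem 2.1 applies with $C\delta$ in place of $\delta$, and also $\rho_n^*\le C\max\{\delta,\max_j\varepsilon_j\}$. There are three cases.

- If $D<2$, the radii are largest near $2^j=\delta^{-2}$, and $\sum_j\varepsilon_j\le C(\delta^{D-2}/n)^{1/s}=C\delta$.
- If $D>2$, use $y_j\le\log n$. The resulting bounds decay geometrically on both sides of $2^j=\log n$, so $\sum_j\varepsilon_j\le C(\log n/n)^{1/s}$.
- If $D=2$, then $\max_j\varepsilon_j\le C(\log n/n)^{1/s}$.

This determines $\rho_n^*$. For $D\ne2$, Theorem 2.1 and (2.2) give $E\rho(P_n,P)\le C\rho_n^*$, and Theorem 2.2 gives the reverse inequality. If also $s>\min\{D,2\}$, then $\rho_n^*$ exceeds $n^{-1/2}$ by a power of $n$. The almost sure bounds then follow from (2.1)–(2.3) and the Borel–Cantelli lemma. Q.E.D.

Notice that the upper bound for $\rho_n^*$ used only (ii) and the lower bound in (i).

**Self-similar sets.** The isoperimetric dimension of the carpets goes back to Osada [Os], and the use of complete lines to bound cuts appears in [GS]. We include a proof of the form needed here.

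Suppose that, up to null sets, $S$ is divided into $N^k$ *cells* of level $k$, each of mass $N^{-k}$ and diameter at most $CN^{-k/s}$. Each cell is the union of $N$ children of the next level. Suppose also that the cells of each level form a graph of uniformly bounded degree in which adjacent cells touch. For a set $U$ of cells of level $k$ and a coarser cell $Q$, let $e(U,Q)$ count the edges inside $Q$ with exactly one end in $U$.

**Lemma 4.3.** *Let $1<F<N$. Suppose that for all $k\ge i\ge0$ each cell $Q$ of level $k-i$ carries a probability $\nu_Q$ on the cells of level $k$ inside it. Suppose that, for $i\ge1$,*
$$|\nu_Q(U)-\nu_{Q'}(U)|\le CF^{-i}e(U,Q)\tag{4.3}$$
*for all $U$ and all children $Q'$ of $Q$. Then (ii) holds with $D=\log N/\log(N/F)$.*

*Proof.* Let $\nu_S(U)\le1/2$. For a cell $x\in U$, summing (4.3) over its ancestors $Q_i(x)$ gives $1/2\le C\sum_iF^{-i}e(U,Q_i(x))$. Summing over $x$ gives
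$$|U|\le Ce(U,S)\sum_iF^{-i}\min\{N^i,|U|\}\le Ce(U,S)|U|^{1/D}.$$
If $\nu_S(U)>1/2$, apply this to the complement of $U$. In either case
$$e(U,S)\ge c\min\{|U|,N^k-|U|\}^{1-1/D}.$$

Given $A$ and $r$, choose $k$ with $N^{-k}\asymp r^s$ so that cells have diameter less than $r/2$. Let $U$ consist of the cells meeting $A$. These cells and their neighbors lie in $A^r$. If $|U|\ge\frac34N^k$, then $P(A^r\setminus A)\ge1/4$. Otherwise at least $c|U|^{1-1/D}$ cells lie in $A^r\setminus A$, and $|U|\ge N^kP(A)$ gives (ii). Q.E.D.

**Corollary 4.4.** *The natural self-similar measures on the following sets have these rates, in expectation and almost surely.*

| Set | $s$ | $D$ | Order of $\rho(P_n,P)$ |
|---|---|---|---|
| Sierpiński gasket | $\log3/\log2$ | $1$ | $n^{-1/(s+1)}$ |
| Sierpiński carpet | $\log8/\log3$ | $3/2$ | $n^{-1/(s+1/2)}$ |
| Menger sponge | $\log20/\log3$ | $\log20/\log5$ | $n^{-1/(s+2-D)}$ |
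| Triadic carpet in $\mathbf R^3$ with only central cubes removed | $\log26/\log3$ | $\log26/\log(13/4)$ | $(\log n/n)^{1/s}$ |

*Proof.* Condition (i) is standard. The gasket is connected, so either $A^{r/2}=S$ or some point is at distance exactly $r/2$ from $A$. In the second case the ball of radius $r/2$ about that point lies in $A^r\setminus A$. This gives (ii) with $D=1$. For (iii) take the triangular cells, which are attached to the rest only at their three corners, and delete the corners.

The other sets are defined by $N=8,20,26$ digits in $\{0,1,2\}^d$. Cells are adjacent when their cubes share a face. In each coordinate direction there are $F=2,4,8$ complete columns of digits, and the middle slice contains $F$ digits. There is a law on the digits whose projection along each axis is uniform on the complete columns. In the first two cases take the uniform law on the corners. In the third give mass $1/32$ to each corner and $1/16$ to each of the twelve digits with exactly one coordinate equal to $1$.

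Let $\nu_Q$ choose the remaining $i$ digits independently from this law. If $Q'$ and $Q''$ are adjacent children of $Q$, translation carries $\nu_{Q'}$ to $\nu_{Q''}$ along disjoint complete lines of cells, each bearing mass $F^{1-i}$. Only lines containing an edge counted by $e(U,Q)$ contribute to $\nu_{Q'}(U)-\nu_{Q''}(U)$. The children form a connected graph, and $\nu_Q$ is an average of their measures. This proves (4.3), and hence (ii).

For (iii), intersect $S$ with the half-open cubes of side $3^{-k}\asymp\ell$ centered at the vertices of the cells of level $k$. Their faces lie in the middle planes of the triadic cubes of level $k$. Within a cell, the part at distance less than $3^{-k-i}/2$ from a middle plane has mass $N^{-k}(F/N)^i$. Since $F/N=3^{-s/D}$, this gives (iii). Now apply Theorem 4.2. Q.E.D.

**The critical dimension.** For the unit square, Theorem 4.2 gives $\rho_n^*\asymp(\log n/n)^{1/2}$, and by [Yu] the true distance is larger by a factor $\log^{1/4}n$. The next result shows that the factor $\log^{1/2}n$ also occurs. The space is of the type introduced by Laakso [La]. The violating set is built by successive refinement, as in Shor's construction for the square [Sh].

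**Theorem 4.5.** *There is a probability measure $P$ on a compact metric space such that*
$$\rho_n^*\asymp(\log n/n)^{1/2}\qquad\text{and}\qquad E\rho(P_n,P)\asymp n^{-1/2}\log n.$$

*Proof.* Give $[0,1]\times\{0,1\}^{\mathbf N}$ the uniform product measure $P$. Let $d$ be the largest pseudometric satisfying the following three conditions.

- (a) $d((t,x),(t',x))\le|t-t'|$.
- (b) $d((t,x),(t,x'))\le2^{-k}$ if $x$ and $x'$ agree in the first $k\ge0$ places.
- (c) $d((t,x),(t,x'))=0$ if $t$ is an odd multiple of $2^{-k}$ and $x,x'$ differ only in place $k$.

Identifying points at distance zero gives a compact metric space. We identify its subsets with their preimages.

A cell of level $k$ is the product of a dyadic interval of length $2^{-k}$ and a cylinder of depth $k$. It has mass $4^{-k}$ and diameter at most $2^{1-k}$, so the lower bound in (i) holds with $s=2$. Two cells over consecutive intervals are adjacent if their cylinders are equal, or are joined by (c) at the common endpoint.

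Take $\nu_Q$ uniform. For $Q$ of level $k-i$, each of the $2^{i-1}$ horizontal rows of a left child continues through the midpoint into a row of either right child. So (4.3) holds with $N=4$ and $F=2$, and (ii) holds with $D=2$. The proof of Theorem 4.2 gives $\rho_n^*\le C(\log n/n)^{1/2}$. By Theorem 2.2, all the assertions will follow once we show that $E\rho(P_n,P)\ge cn^{-1/2}\log n$ for large $n$.

Put $\xi:=P_n-P$, and let $K$ be the largest integer with $4^K\le n^{1/2}$. At each level $k\le K$ we select one cell over each cylinder of depth $k$, starting with the whole space. If $Q$ is selected, with left and right halves $Q^-$ and $Q^+$, select the two children in $Q^+$ when $\xi(Q)>0$, and the two children in $Q^-$ otherwise.

Let $Z_k$ be the $\xi$-mass of the region to the left of the selected cells of level $k$, plus half the $\xi$-mass of those cells. Summing over these cells, we have
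$$Z_{k+1}-Z_k=\tfrac14\sum_Q\big(|\xi(Q)|+\xi(Q^-)-\xi(Q^+)\big).$$
Given the sample counts of all cells of level $k$, the terms $\xi(Q^-)-\xi(Q^+)$ have mean zero.

For $k\ge1$ the selected cells form $2^{k-1}$ pairs of siblings $Q_0,Q_1$, determined by the counts of level $k-1$. Given those counts, $n(\xi(Q_0)-\xi(Q_1))$ is a sum of independent symmetric variables, one for each sample point in the parent, each equal to $\pm1$ with total probability $1/2$ and to $0$ otherwise. With probability at least $1/2$ every parent contains at least $n4^{-k}$ sample points. Hence
$$E\sum_Q|\xi(Q)|\ge c\,2^k(n4^{-k})^{1/2}/n=cn^{-1/2},$$
and so $EZ_K\ge cn^{-1/2}\log n$.

Let $\tau(x)$ be the midpoint of the interval selected at level $K$ over $x$, and let $A:=\{t\le\tau(x)\}$. By symmetry within the selected cells, $E\xi(A)=EZ_K$. Put
$$\phi(t,x):=\min\{(t-\tau(x))_+,\ 2^{-K-1}\}.$$
For $k\le K$, the interval of level $k$ containing $\tau(x)$ depends only on $x_1,\dots,x_{k-1}$, and $\tau(x)$ is at distance at least $2^{-K-1}$ from its ends. It follows that the increments of $\phi$ obey (a), (b) and (c). Thus $\phi$ is $1$-Lipschitz for $d$.

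Since $A=\{\phi=0\}$, we get $P(A^r\setminus A)\le r$ for $r\le2^{-K-1}$. Therefore
$$E\Delta_n(r)\ge E\big(P_n(A)-P(A^r)\big)\ge cn^{-1/2}\log n-r.$$
Take $r$ to be a small multiple of $n^{-1/2}\log n$, and apply (2.2) and (2.3). Q.E.D.

This space and the square have the same order of $\rho_n^*$ and different orders of $\rho(P_n,P)$. The power of the logarithm in the critical case therefore depends on further geometric information. Identifying that information for a general measure remains open.
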